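# Optimal regret for scratch games with unknown starting dates

Claude

*Autonomous unpublished manuscript*

**Abstract** A scratch game is a bandit arm with a finite number of tickets, drawn without replacement, which appears at a date that the player cannot foresee. Féraud and Urvoy (2013) bound the number of tickets that their policy UCBWR takes from a suboptimal game by a term of order $8\ln t/\Delta^2$, with a finite-population correction. We strengthen this theorem in two directions with a new index policy. First, we replace the elapsed time by its minimum with the size of the game, and $8/\Delta^2$ by a Kullback-Leibler constant at least sixteen times smaller. A lower bound shows that the resulting leading term is optimal. Second, we determine the minimax regret against the best play in hindsight, up to a universal constant, for every choice of sizes, starting dates and horizon. The policy attains this rate without knowing the future games, whereas the lower bound holds for players who know them. If the horizon is also unknown, the policy remains minimax optimal whenever the supply covers the demand twice.

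**Keywords** Stochastic multi-armed bandits · Scratch games · Sampling without replacement · Minimax regret

## 1 Introduction

A player facing a multi-armed bandit selects one of $K$ arms in each of $T$ rounds and observes only the reward of that arm. Rounds spent learning about a poor arm are lost for the better ones. How large must this loss be when arms run out and new ones keep arriving?

For inexhaustible arms with independent rewards, two answers are known. On a fixed problem, a suboptimal arm must be played a logarithmic number of times (Lai and Robbins 1985). UCB1 attains this order (Auer et al. 2002a), and Kullback-Leibler indices attain the exact constant (Lai 1987; Garivier and Cappé 2011). In the worst case the regret is of order $\sqrt{KT}$ (Auer et al. 2002b; Audibert and Bubeck 2009). One policy can be optimal in both senses (Ménard and Garivier 2017), even without knowing $T$ (Garivier et al. 2022).

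Several models restrict the access to arms. In *sleeping* bandits (Kleinberg et al. 2010) the environment selects the available arms, and in *mortal* bandits (Chakrabarti et al. 2008) arms expire and are replaced. For inexhaustible arms that arrive over time, Zheng et al. (2026) obtain a regret of order $\sqrt{KT\ln K}$ under conditions on the evolution of the gaps.

Another line of work gives each arm a *budget*. Slivkins (2013) proves logarithmic bounds and a bound of order $\sqrt{KT\ln T}$, which do not improve when the budgets are small. The analysis of rotting bandits by Seznec et al. (2019) gives similar rates. Combes et al. (2015) obtain the optimal coefficient of $\ln T$ for independent rewards, when all arms are present from the start with budgets proportional to $T$.

The *scratch games* of Féraud and Urvoy (2013) combine finite budgets, unknown starting dates and draws without replacement. These authors analyze E3FAS, for tickets ordered by an adversary, and UCBWR, for tickets in random order. For a suboptimal game $i$ with $N_i$ tickets, starting date $t_i$ and gap $\Delta_i(T)$, their Theorem 2 bounds the number $n_i$ of tickets scratched by UCBWR up to time $T$ as follows:

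$$E[n_i]\le 8\Big(1-\frac{E[n_i]-1}{N_i}\Big)\frac{\ln (T-t_i)}{\Delta_i^2(T)}+1+\frac{\pi^2}{3}.\tag{1}$$

This is the result that we improve. Section 2 states the model. We then study a policy, UCBSL, from two points of view:

- In Sect. 3, the leading term of (1) is reduced to $\ln\min(N_i,T-t_i)$ divided by a Kullback-Leibler divergence, and a matching lower bound is given. In the regime of Combes et al. (2015) this recovers their constant. The dependence on $\ln N_i$, the arrivals and the urn model go beyond that regime.
- In Sect. 4, the minimax regret is determined for every schedule of sizes and dates. It never exceeds the order $\sqrt{KT}$, and it can remain bounded as $T$ grows.

All proofs are in the Appendix.

## 2 Problem setup: scratch games

The $K$ games are numbered so that their starting dates satisfy $1\le t_1\le\dots\le t_K\le T$. Game $i$ contains $N_i\ge1$ tickets with arbitrary values in $[0,1]$ and mean $\mu_i$. Its tickets come in uniformly random order, independently of the other games. We write $S_i(k)$ for the sum of the first $k$ values, and $\hat\mu_i(k)=S_i(k)/k$. The horizon, dates and sizes form the *schedule*, and the ticket values form the *contents*.

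The player discovers game $i$ and its size at round $t_i$. A game is *available* if it has started and is not exhausted. In each round the player scratches the next ticket of an available game and receives its value. The round is idle if no game is available. A sequence of choices obeying these rules is a *play*. If it takes $n_i$ tickets from each game $i$ by time $T$, its gain is $G_T=\sum_iS_i(n_i)$.

Let $c_a=T-t_a+1$. An integer vector $z$ is *feasible* if

$$0\le z_i\le N_i\ \text{ for all } i,\qquad \sum_{i\ge a}z_i\le c_a\ \text{ for all } a.\tag{2}$$

Let $T_0$ be the largest value of $|z|=\sum_iz_i$ over feasible vectors, and let $\mathcal P$ be the set of feasible vectors with $|z|=T_0$. We show in Sect. A.1 that $\mathcal P$ is exactly the set of count vectors of plays.

The *optimal static policy* plays in each round an available game $i_t^*$ of highest mean, with a fixed rule for ties. Its count vector $n^*$ is deterministic and maximizes $\sum_i\mu_in_i$ over $\mathcal P$. We define the pseudo-regret, the static regret and the hindsight regret by

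$$\bar R_T=\sum_i\mu_i(n_i^*-E[n_i]),\qquad R_T=\sum_i\mu_in_i^*-E[G_T],\qquad R_T^*=E\Big[\max_{z\in\mathcal P}\sum_iS_i(z_i)-G_T\Big].$$

The first two may differ, because Wald's identity fails for draws without replacement. The third compares the player with someone who sees every ticket in advance. It therefore bounds the regret against any static or dynamic policy, and in particular $R_T\le R_T^*$.

Independent and identically distributed rewards are uniformly ordered given their values, so upper bounds on $R_T^*$ apply to them too. A player who may choose which ticket of a game to scratch can create the random order himself.

Some randomness in the order is necessary. Take two games of $T$ tickets starting at round 1. One contains only zeros, and the other contains $T/2$ zeros followed by $T/2$ ones. The best play gains $T/2$. If the labels are random, every policy gains at most $T/4$ on average.

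## 3 Distribution-dependent bounds for scratch games

### 3.1 Introduction

When games arrive over time, the notion of gap needs some care. Inequality (1) uses $\Delta_i(T)=\mu_{i_T^*}-\mu_i$. However, a large game that is alone until $T/2$ must be played about $T/2$ times, even if a better game appears afterwards. We therefore compare game $i$ with

$$\lambda_i=\min_{t_i\le t\le T}\mu_{i_t^*},$$

where an idle round counts as $0$. We call the game *suboptimal* if $\mu_i<\lambda_i$, and we set $\Delta_i=\lambda_i-\mu_i$. The static policy never plays a suboptimal game, and it exhausts every game with $\mu_i>\lambda_i$. When all games start together, $\Delta_i=\Delta_i(T)$.

### 3.2 UCBSL

Let $\mathrm{kl}(p,q)$ be the Kullback-Leibler divergence between Bernoulli laws. Put $\beta(x)=\ln x+2\ln(1+\ln x)$ for $x\ge1$, and $\beta(x)=0$ for $x<1$. For an integer *level* $h\ge1$, let $U_i(0,h)=1$ and

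$$U_i(k,h)=\max\{q\in[\hat\mu_i(k),1]:\ k\,\mathrm{kl}(\hat\mu_i(k),q)\le\beta(h/k)\},\qquad B_i(n,h)=\min_{0\le k\le n}U_i(k,h).$$

The form of $U_i$ comes from Lai (1987) and from Ménard and Garivier (2017), who use the level $T/K$. The running minimum is the device of Weber (1992).

What is specific to UCBSL (*Upper Confidence Bounds with Supply Levels*) is that each game receives its own level, computed from the sizes and dates seen so far. We use two tunings.

- **Anytime tuning.** Simulate the *round robin*, the play that always chooses the least scratched available game, with a fixed rule for ties. Let $\ell_i(t)$ be its count for game $i$ after round $t$. Set $h_i(t)=\min(N_i,\ell_i(t-1)+1)$.
- **Fixed-horizon tuning.** When game $i$ appears, set once and for all $h_i(t)=h_i=\min(N_i,L_i+1)$, where
$$L_i=\sup\Big\{L\in\{0,1,2,\dots\}:\ \sum_{j=a}^i\min(N_j,L)\le c_a\ \text{ for all }a\le i\Big\}.$$

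Neither tuning uses $K$ or any information on future games, and the first does not use $T$. In both cases $h_i(t)$ is deterministic, nondecreasing in $t$, and at most $\bar N_i=\min(N_i,T-t_i+2)$.

**Algorithm 1** UCBSL

> **for** $t=1,2,\dots$ **do**
> 1. Add the games that start at round $t$, with $n_i=0$, and remove those with $n_i=N_i$.
> 2. Compute the levels $h_i(t)$.
> 3. If a game is available, play one, $i_t$, that maximizes $B_i(n_i,h_i(t))$.
> 4. Record its reward and increase $n_{i_t}$ by one.

**Theorem 1** *Run UCBSL with either tuning. Let $i$ be a suboptimal game, $0<\epsilon\le\Delta_i/3$ and $d=\mathrm{kl}(\mu_i+\epsilon,\lambda_i-\epsilon)$. Then*

$$E[n_i]\le\frac{\beta(\bar N_i d)}{d}+\frac{54K}{\epsilon^2}.$$

**Corollary 1.1** *For fixed $K$ and fixed $\mu_i<\lambda_i<1$, as $\bar N_i\to\infty$ and uniformly in everything else,*

$$E[n_i]\le(1+o(1))\frac{\ln \bar N_i}{\mathrm{kl}(\mu_i,\lambda_i)}\le(1+o(1))\frac{\ln\min(N_i,T-t_i+2)}{2\Delta_i^2}.$$

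Consider first games that are large compared with $\ln T$. The correction in (1) is then negligible, and for a given gap Corollary 1.1 gains a factor of at least sixteen.

Now let $T$ grow while $K$ and $N_i$ stay fixed. Then (1) tends to the trivial bound, whereas Theorem 1 remains logarithmic in $N_i$. This weakness belongs to UCBWR itself. Against a game of $T$ ones, it scratches all the tickets of a game of $N$ zeros once $T$ is large, because the index of the second game is at least $\sqrt{2\ln(t-t_i)}/N$.

The remainder in Theorem 1 contains a factor $K$ that (1) does not have. With the levels $h_i(t)=t$, the same proof gives $\beta(Td)/d+28/\epsilon^2$. This removes the factor but gives up the dependence on $N_i$.

Call a policy *uniformly good* if, for all $K$ and $\gamma>0$, it has $\bar R_T\le T^{o(1)}$ uniformly over the problems with $K$ games in which any two means are equal or at least $\gamma$ apart.

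**Theorem 2** *UCBSL is uniformly good with either tuning. Conversely, consider a sequence of problems with $T\to\infty$ in which $K$, the means and $\lambda_i$ are fixed, game $i$ has binary tickets, and $0<\mu_i<\lambda_i<1$. Let*

$$m=\min\big(N_i,\ \#\{t\in[t_i,T]:\mu_{i_t^*}=\lambda_i\}\big),$$

*and assume that $m\ge T^a$ for some $a>0$. Every uniformly good policy, even one that knows the schedule, satisfies*

$$E[n_i]\ge(1-o(1))\frac{\ln m}{\mathrm{kl}(\mu_i,\lambda_i)}.$$

The two bounds match when $\ln m\sim\ln\bar N_i$. This holds, for example, when the games of mean $\lambda_i$ occupy a fixed fraction of the rounds of the static policy after $t_i$.

## 4 Distribution-free bounds for scratch games

### 4.1 Introduction

A ticket that every play must scratch causes no regret. The difficulty of a schedule should thus depend on how much two plays can differ. We define

$$\Psi_T=\max_{n,n'\in\mathcal P}\sum_{i=1}^K\sqrt{|n_i-n'_i|},\qquad \Phi_T=\max_{n\in\mathcal P}\sum_{i=1}^K\sqrt{n_i}.$$

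Both quantities depend only on the schedule, and $\Psi_T\le2\Phi_T$. The policy does not have to compute them.

A family $F$ of games is *covering* if some vector of $\mathcal P$ vanishes outside $F$. In other words, the games of $F$ can fill all the non-idle rounds on their own.

### 4.2 The minimax regret

**Theorem 3** *For every schedule and all contents:*

*(a) with the fixed-horizon tuning, UCBSL satisfies $R_T^*\le132\,\Psi_T$;*

*(b) with the anytime tuning, it satisfies $R_T^*\le58\,\Phi_T$ at every time $T$.*

**Corollary 3.1** *With the fixed-horizon tuning, for any game $j$,*

$$R_T^*\le132\min\Big\{\sqrt{2KT},\ \ 2\sum_{i\ne j}\sqrt{\min(N_i,c_i)},\ \ \sqrt{2K\big(\textstyle\sum_iN_i-T_0\big)}\Big\}.$$

*With the anytime tuning, $R_T^*\le58\min\{\sqrt{KT},\ \sum_i\sqrt{\min(N_i,c_i)}\}$.*

The first term has no logarithmic factor. Taking $N_i=T$, it applies to inexhaustible arriving arms with no condition on the gaps. The second term shows that a server with one permanent ad and finitely many finite campaigns has a regret bounded in $T$. The third is small when few tickets remain unscratched at the end.

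**Theorem 4** *Fix any schedule and any policy, which may know the schedule in advance.*

*(a) There are binary contents for which $R_T^*\ge\Psi_T/14$.*

*(b) If there are two disjoint covering families, there are binary contents for which $R_T\ge\Phi_T/50$.*

**Corollary 4.1** *For every schedule,*

$$\frac{\Psi_T}{14}\le\inf_{\text{policies}}\ \sup_{\text{contents}}R_T^*\le132\,\Psi_T,$$

*whether or not the future games are announced. If there are two disjoint covering families, the minimax values of both $R_T$ and $R_T^*$ lie between $\Phi_T/50$ and $58\,\Phi_T$, whether or not the future games and the horizon are announced.*

Unknown starting dates, which are a defining feature of scratch games, therefore cost at most a universal constant factor on every schedule.

## 5 Conclusion

Finite sequences of rewards help the player more than the correction in (1) suggests. The exploration of a game can be tied to the number of tickets that the game could deliver. This yields the optimal logarithmic term and, with the same policy, the minimax hindsight regret of every schedule up to a constant factor.

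The constants have not been optimized, and the policy has not been tested on data. Two questions remain open for schedules without two disjoint covering families. The first is whether the rate $\Psi_T$ can be reached without knowing $T$. The second is the exact order of the static regret, which Theorem 3 only bounds from above.

## Appendix

Sums over rounds omit the idle rounds. For $\delta\in(0,1]$ we write $\delta^\circ=1/\delta-1$.

### A.1 Preliminary lemmas

The first lemma is the optimality of the greedy algorithm (Edmonds 1971) for the scheduling matroid. We prove the online form that we need. Give each ticket a nonnegative weight, nonincreasing along each game. A play is *greedy* if it always chooses an available game whose next ticket is the heaviest. The *tickets of* a vector $z$ are the first $z_i$ tickets of each game $i$.

**Lemma 1** *Let $z$ be feasible and $\theta\ge0$. A greedy play scratches at least as many tickets of weight greater than $\theta$ as $z$ contains. Its total weight is therefore at least that of $z$.*

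*Proof* Call these tickets heavy. Let $s$ be the last round in which the play does not scratch a heavy ticket, or $s=0$ if there is none. All heavy tickets of the games started by round $s$ were scratched before $s$, and $T-s$ more heavy tickets are scratched afterwards. By (2), $z$ has at most $T-s$ tickets in games that start after $s$. This proves the first claim, and integration over $\theta$ gives the second. □

Count vectors of plays are feasible. Suitable weights give the following consequences.

- With constant weights, every play scratches $T_0$ tickets. As this holds at every horizon, all plays have the same idle rounds.
- With weight 1 on the tickets of $z\in\mathcal P$ and 0 elsewhere, $z$ is the count vector of a play.
- With weights $\mu_i$, the vector $n^*$ maximizes $\sum_i\mu_iz_i$ over feasible $z$.
- *Augmentation.* If $y$ and $z$ are feasible, there is a feasible $x$ with $y\le x\le\max(y,z)$ and $|x|\ge|z|$. To see this, give weight 2 to the tickets of $y$, weight 1 to the other tickets of $z$, and weight 0 to the rest. Let $x$ count the tickets of positive weight scratched by a greedy play. In particular, every feasible vector is dominated by an element of $\mathcal P$.

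The second lemma concerns a single game, whose subscript we omit. Let $Z(h)=\max_{0\le k<N}(\mu-U(k,h))^+$.

**Lemma 2** *Let $h\ge1$ and $0\le m\le N$ be integers, $\epsilon>0$ and $\delta\in(0,1]$.*

*(a) $P(Z(h)\ge\epsilon)\le\rho(h,\epsilon)$, where $\rho$ does not depend on the game, is nonincreasing in $h$, and satisfies*
$$\rho(h,\epsilon)\le\frac{8}{h\epsilon^2},\qquad\sum_{h\ge1}\rho(h,\epsilon)\le\frac{26}{\epsilon^2}.$$
*Hence $E[Z(h)]\le6/\sqrt h$ and $E[(Z(h)-\delta)^+]\le8\delta^\circ/h$.*

*(b) If $\mu+2\epsilon\le\theta<1$ and $d=\mathrm{kl}(\mu+\epsilon,\theta)$, then $E[\#\{k<N:U(k,h)>\theta\}]\le\beta(hd)/d+2/\epsilon^2$.*

*(c) $\sum_{m\le k<N}E[(U(k,h)-\mu-\delta)^+]\le\frac32\delta^\circ+8\sqrt{(h-\max(m,1))^+}$.*

*(d) $E\big[\max_{0\le k\le N}\big(|S(k)-S(m)-(k-m)\mu|-\delta|k-m|\big)\big]\le2\delta^\circ$.*

*Proof* We start from a standard maximal inequality (see Serfling 1974; Bardenet and Maillard 2015). By exchangeability, $\hat\mu(k)$ is a reverse martingale. For an integer $1\le a\le N$, for $x<\mu$ and for $s\ge0$, Doob's inequality gives
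$$P\big(\min_{k\ge a}\hat\mu(k)\le x\big)\le E\big[e^{sa(x-\hat\mu(a))}\big].$$
By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. The right side is thus at most $(e^{sx}(1-\mu+\mu e^{-s}))^a$, whose infimum over $s$ is $e^{-a\,\mathrm{kl}(x,\mu)}$. So for all real $a,c>0$,

$$P\big(\exists k\ge a:\ \hat\mu(k)\le\mu,\ \mathrm{kl}(\hat\mu(k),\mu)\ge c\big)\le e^{-ac}.\tag{3}$$

The same holds for deviations above $\mu$. By Pinsker's inequality, for either sign and $x>0$,

$$P\big(\exists k\ge a:\ \pm(\hat\mu(k)-\mu)\ge x\big)\le e^{-2ax^2}.\tag{4}$$

(a) We may assume $0<\mu<1$, since otherwise $Z(h)=0$. For $p<q<1$, the bound $\mathrm{kl}(p,q)\le(q-p)^2/(q(1-q))$ gives
$$\frac{\partial}{\partial q}\sqrt{\mathrm{kl}(p,q)}=\frac{q-p}{2q(1-q)\sqrt{\mathrm{kl}(p,q)}}\ge1 .$$
If $U(k,h)\le\mu-\epsilon$, then $k\ge1$, $\hat\mu(k)\le\mu$, and the constraint defining $U(k,h)$ is tight. Therefore

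$$\mathrm{kl}(\hat\mu(k),\mu)\ge\big(\sqrt{\beta(h/k)/k}+\epsilon\big)^2.\tag{5}$$

Put $a_l=he^{-\sqrt l}$ for integers $l\ge1$. By (3), the range $k>a_1$ contributes a probability of at most $e^{-h\epsilon^2/e}$.

Consider the range $a_{l+1}<k\le a_l$. Write $u=\sqrt l$, $b=u+2\ln(1+u)$ and $r=a_{l+1}/a_l$. Then $\beta(h/k)/k\ge b/a_l$ and $r\ge1-1/(2u)\ge1/2$. Since $\ln(1+u)\le u\ln2$, we have $rb\ge b-\frac12-\ln2$. By (3) and (5), this range contributes at most
$$\exp\big(-rb-2r\epsilon\sqrt{a_lb}\big)\le\frac{2\sqrt e\,e^{-u}}{(1+u)^2}\exp\big(-\epsilon\sqrt{hue^{-u}}\big).$$
For each integer $j\ge2$, fewer than $2j$ values of $l$ satisfy $j-1\le u<j$. For these values $ue^{-u}\ge\omega_j:=je^{-j}$. As $4e^{3/2}<18$, we can take
$$\rho(h,\epsilon)=e^{-h\epsilon^2/e}+18\sum_{j\ge2}j^{-2}\,\omega_j\,e^{-\epsilon\sqrt{h\omega_j}}.$$
The inequalities $xe^{-x/e}\le1$, $x^2e^{-x}\le4e^{-2}$ and $\sum_{j\ge2}j^{-2}<0.645$ give $\rho(h,\epsilon)\le8/(h\epsilon^2)$. Comparison with an integral gives $\sum_h\rho(h,\epsilon)\le(e+36\cdot0.645)/\epsilon^2\le26/\epsilon^2$. The two expectations follow by integrating the tail, using $Z(h)\le1$.

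(b) Suppose that $k\ge1$, $\hat\mu(k)\le\mu+\epsilon$ and $U(k,h)>\theta$. Then $kd\le\beta(h/k)$, so $k\le\max(1,\beta(hd))/d$. Moreover $1/d\le1/(2\epsilon^2)$. By (4), the expected number of $k\ge1$ with $\hat\mu(k)>\mu+\epsilon$ is at most $1/(2\epsilon^2)$. The value $k=0$ adds $1\le1/\epsilon^2$.

(c) Let $V_a=\max_{a\le k\le N}(\hat\mu(k)-\mu-\delta)^+$. By (4),

$$\sum_{a=1}^NE[V_a]\le\int_\delta^1\sum_{a\ge1}e^{-2ax^2}dx\le\frac{\delta^\circ}2.\tag{6}$$

The term $k=0$ is at most $1-\delta\le\delta^\circ$. For $k\ge1$, Pinsker's inequality gives $(U(k,h)-\mu-\delta)^+\le V_k+\sqrt{\beta(h/k)/(2k)}$, and the square root vanishes for $k\ge h$.

For $x\ge1$ we have $\beta(x)\le3\ln x\le(6/e)\sqrt x$. Also $k^{-3/4}\le2^{3/4}\int_k^{k+1}s^{-3/4}ds$. If $m'=\max(m,1)<h$, it follows that
$$\sum_{k=m'}^{h-1}\sqrt{\frac{\beta(h/k)}{2k}}\le8\sqrt h\,\big(1-(m'/h)^{1/4}\big)\le8\,\frac{h-m'}{\sqrt h}\le8\sqrt{h-m'}.$$

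(d) For every $k$ we have $S(k)-k\mu-k\delta\le\sum_{a\le k}V_a$. By (6), the maximum of the left side has expectation at most $\delta^\circ/2$. The same holds for downward deviations. The tickets after position $m$, read forwards, are a sample without replacement, and so are the first $m$ tickets read backwards. We add the four bounds. □

The third lemma compares UCBSL with the static policy when the levels may grow. Let $b_t$ be the index of the game played by UCBSL at round $t$, and put
$$v_t=\max(b_t,\mu_{i_t}),\qquad \zeta_t=Z_{i_t^*}\big(h_{i_t^*}(t)\big).$$
In an idle round we set $v_t=\mu_{i_t^*}=\zeta_t=0$.

**Lemma 3** *Let $t'\ge0$ be such that all the games played by the static policy in $(t',T]$ start after $t'$. For every $\theta\ge0$,*
$$\#\{t\in(t',T]:v_t>\theta\}\ \ge\ \#\{t\in(t',T]:\mu_{i_t^*}-\zeta_t>\theta\}.$$

*Proof* Let $s$ be the last round of $(t',T]$ with $v_s\le\theta$, or $s=t'$ if there is none. Every round after $s$ is counted on the left.

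Let $t\le s$ be counted on the right, and put $j=i_t^*$. For every $k<N_j$,
$$B_j(k,h_j(s))\ge B_j(k,h_j(t))\ge\mu_j-\zeta_t>\theta.$$
Hence UCBSL exhausted game $j$ before round $s$. It did so in $N_j$ rounds of $(t',s)$, and in each of them $v\ge\mu_j>\theta$. The static policy plays $j$ at most $N_j$ times. Summing over these games proves the inequality on $(t',s]$. □

The last lemma shows that no play can spend many rounds on games of low level. For the fixed-horizon tuning, note that $L_i$ is nonincreasing in $i$. Let $J$ be the first index with $L_J=0$, or $J=K$ if there is none. Then $h_i=1$ for $i>J$. Put
$$D(n)=\sum_{i\le J}\sqrt{(h_i-n_i)^+}.$$

**Lemma 4** *(a) With the anytime tuning, for every play $(j_t)$ and every nonincreasing $\varphi\ge0$,*
$$\sum_t\varphi(h_{j_t}(t))\le2\sum_i\sum_{r=1}^{\ell_i(T)}\varphi(r).$$
*(b) With the fixed-horizon tuning, for every $n\in\mathcal P$,*
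$$\sum_i\frac{n_i}{h_i}\le K\qquad\text{and}\qquad\sum_i\frac{(n_i-h_i)^+}{\sqrt{h_i}}\le D(n).$$

*Proof* (a) Suppose that the round robin has not exhausted $j_t$ before round $t$. Then the ticket that it scratches at round $t$ has rank at most $h_{j_t}(t)$ in its own game. These rounds contribute at most one copy of the double sum. In the other rounds, $j=j_t$ satisfies $h_j(t)=N_j=\ell_j(T)$. There are at most $N_j$ such rounds for game $j$, which gives the second copy.

(b) We cut $\{1,\dots,J\}$ into blocks from the right, starting with $k=J$. If $L_k<\infty$, its maximality provides an index $a\le k$ with $\sum_{i=a}^k\min(N_i,L_k+1)>c_a$. We declare $[a,k]$ a block, set $\Lambda_i=L_k+1$ on it, and continue with $k=a-1$. We stop when $k=0$ or $L_k=\infty$. In the latter case we set $\Lambda_i=\infty$ for $i\le k$.

For $i\le J$ let $y_i=\min(N_i,\Lambda_i)$, so that $1\le y_i\le h_i$. For $i>J$ let $y_i=0$ and $\Lambda_i=1$.

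If $a$ is the start of a block, then $\sum_{i\ge a}n_i\le c_a\le\sum_{i\ge a}y_i$. For $\alpha>0$, the sequence $\Lambda_i^{-\alpha}$ is a nonnegative combination of the indicators of these sets $\{i\ge a\}$. Hence

$$\sum_i(n_i-y_i)\Lambda_i^{-\alpha}\le0.\tag{7}$$

For $i\le J$ we have $n_i/h_i\le n_i/y_i\le1+(n_i-y_i)/\Lambda_i$, because either $y_i=\Lambda_i$ or $n_i\le N_i=y_i\le\Lambda_i$. For $i>J$ we have $n_i/h_i=(n_i-y_i)/\Lambda_i$. So (7) with $\alpha=1$ gives the first claim.

If $n_i>h_i$, then $h_i<N_i$, and therefore $\Lambda_i\le h_i$. Using (7) with $\alpha=1/2$ and then $y_i\le\min(\Lambda_i,h_i)$, we get
$$\sum_i\frac{(n_i-h_i)^+}{\sqrt{h_i}}\le\sum_i\frac{(n_i-y_i)^+}{\sqrt{\Lambda_i}}\le\sum_i\frac{(y_i-n_i)^+}{\sqrt{\Lambda_i}}\le D(n).\qquad\square$$

Applying Lemmas 2(a) and 4 to the static policy gives, for either tuning,

$$\sum_tP(\zeta_t\ge\epsilon)\le\frac{52K}{\epsilon^2}.\tag{8}$$

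### A.2 Theorem 1 and Corollary 1.1

Let $t'$ be the last round before $t_i$ with $\mu_{i_{t'}^*}<\lambda_i$, or $t'=0$ if there is none. In every round of $(t',T]$ the static policy plays a game of mean at least $\lambda_i$. Such a game starts after $t'$, since otherwise it would have been available to that policy at round $t'$. Lemma 3 with $\theta=\lambda_i-\epsilon$ then yields
$$\#\{t\in(t',T]:v_t\le\theta\}\le\#\{t:\zeta_t\ge\epsilon\}.$$

Game $i$ is played only after $t'$, and $\mu_i<\theta$. Each time it is played, either $v_t\le\theta$, or its current count $k$ satisfies $U_i(k,\bar N_i)\ge b_t>\theta$. Consequently
$$n_i\le\#\{k<N_i:U_i(k,\bar N_i)>\theta\}+\#\{t:\zeta_t\ge\epsilon\}.$$
Lemma 2(b) and (8) prove the theorem. The corollary follows by taking $\epsilon=(\ln\bar N_i)^{-1/3}$ and using Pinsker's inequality. □

### A.3 Theorem 2

*UCBSL is uniformly good.* Let $\theta$ be the midpoint of two consecutive distinct means. Lemma 3 with $t'=0$ gives
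$$\sum_{j:\mu_j>\theta}(n_j^*-n_j)\le\#\{t:\zeta_t\ge\gamma/2\}+\sum_{j:\mu_j<\theta}\#\{k<N_j:U_j(k,\bar N_j)>\theta\}.$$
By (8) and by Lemma 2(b) with $\epsilon=\gamma/4$, the right side has expectation $O(\ln T)$, with a constant depending only on $K$ and $\gamma$. Multiply by the difference of the two means and sum over all consecutive pairs. Since $|n|=|n^*|$, this gives $\bar R_T=O(\ln T)$.

*Lower bound.* We adapt the change of measure of Lai and Robbins (1985). Fix $\eta\in(0,1)$ and a number $q\in(\lambda_i,1)$ different from all the means. Let $P'$ be the law of the problem in which game $i$ contains $\lceil qN_i\rceil$ ones and otherwise zeros. Put $\nu=\lfloor(1-\eta)\ln m/\mathrm{kl}(\mu_i,q)\rfloor$.

Take the original static play and give to game $i$ exactly $m$ of its rounds in $[t_i,T]$ that have mean $\lambda_i$. The resulting count vector is feasible. The static optimum under $P'$ is therefore at least $\sum_j\mu_jn_j^*+(q-\lambda_i)m$.

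On the other hand, with the new means, a count vector $n$ is worth at most $\sum_j\mu_jn_j^*+n_i$. Its shortfall from the new static optimum is always nonnegative, and it is at least $(q-\lambda_i)m-\nu$ when $n_i<\nu$. Uniform goodness and $m\ge T^a$ imply that
$$P'(n_i<\nu)\le m^{-1+o(1)}.$$

The event $\{n_i<\nu\}$ depends on game $i$ only through its first $\nu$ tickets. Since $\nu^2/N_i\to0$, the probability of each binary word of length $\nu$ is $1+o(1)$ times its probability under independent Bernoulli draws, uniformly in the word. The Bernoulli parameter is $\mu_i$ under $P$ and $q$ under $P'$.

By the law of large numbers, the likelihood ratio $dP/dP'$ of these tickets is at most $e^{(1+\eta)\nu\,\mathrm{kl}(\mu_i,q)}\le m^{1-\eta^2}$ with $P$-probability $1-o(1)$. Thus
$$P(n_i<\nu)\le o(1)+m^{1-\eta^2}P'(n_i<\nu)=o(1),$$
and $E[n_i]\ge(1-o(1))\nu$. It remains to let $\eta\to0$ and $q\to\lambda_i$. □

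### A.4 Theorem 3

We write $\Psi=\Psi_T$ and $\Phi=\Phi_T$. The proof has four major steps:

- We reduce the hindsight regret to the pseudo-regret, allowing an error $\delta_i$ per ticket of game $i$ (see (9)).
- We choose the $\delta_i$ from the geometry of $\mathcal P$ (see (11)).
- We show that the levels are not too high, although they ignore the future games (see (12)).
- We cancel the tickets common to UCBSL and the static policy, and bound the estimation errors on the others (see (13)).

Part (b) needs only the first step and is proved last.

**Step 1.** Fix deterministic numbers $\delta_i\in(0,1]$. Let $\tilde n\in\mathcal P$ be the best vector in hindsight, and let $M_i(k)=S_i(k)-k\mu_i$. Since $\sum_i\mu_i\tilde n_i\le\sum_i\mu_in_i^*$,
$$\sum_iS_i(\tilde n_i)-G_T\le\sum_i\mu_i(n_i^*-n_i)+\sum_i|M_i(\tilde n_i)-M_i(n_i^*)|+\sum_i|M_i(n_i)-M_i(n_i^*)|.$$
Lemma 2(d) with $m=n_i^*$ gives

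$$R_T^*\le\bar R_T+2\max_{z\in\mathcal P}\sum_i\delta_i|z_i-n_i^*|+4\sum_i\delta_i^\circ.\tag{9}$$

**Step 2.** If $\Psi=0$, all plays have the same gain and (a) is trivial, so assume $\Psi>0$. Two vectors $z,z'\in\mathcal P$ have the same sum. Hence $|z_j-z'_j|\le\sum_{i\ne j}|z_i-z'_i|$ for every $j$, which implies

$$\sqrt{|z_j-z'_j|}\le\sum_{i\ne j}\sqrt{|z_i-z'_i|},\qquad\sqrt{|z_j-z'_j|}\le\frac\Psi2,\qquad\Psi\ge2.\tag{10}$$

Let $p$ be the first index such that $(N_1,\dots,N_p,0,\dots,0)$ is infeasible. It exists because $\mathcal P$ is not a singleton, and it is also the first index with $L_p<\infty$.

Let $f\in\mathcal P$ be the count vector of the play that always chooses the available game of smallest number. By Lemma 1, $f_i=N_i$ for $i<p$. This play cannot also exhaust game $p$, so $f_i=0$ for $i>p$.

Let $\bar{\mathcal P}$ be the real polytope defined by (2) and $|z|=T_0$. For $i\ne p$, the function $x_i(z)=|z_i-f_i|$ is affine on $\bar{\mathcal P}$. Let $\phi$ be the piecewise linear interpolation of the square root at the integers, and maximize $\sum_{i\ne p}\phi(x_i(z))$ over $\bar{\mathcal P}$.

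This function is affine on each unit cube of the integer lattice. The rows of the constraint matrix consist of consecutive ones, so the matrix is totally unimodular. The intersection of $\bar{\mathcal P}$ with such a cube thus has integer vertices, and the maximum is attained at a point of $\mathcal P$. Let $w_i$ be the value of $x_i$ at this point. Then $\sum_{i\ne p}\sqrt{w_i}\le\Psi$.

The derivative at this point in the direction of any $z\in\mathcal P$ is nonpositive, which means that
$$\sum_{i\ne p}(x_i(z)-w_i)^+\big(\sqrt{w_i+1}-\sqrt{w_i}\big)\le\sum_{i\ne p,\ w_i\ge1}(w_i-x_i(z))^+\big(\sqrt{w_i}-\sqrt{w_i-1}\big)\le\Psi.$$
For $i\ne p$ set $\delta_i=1/\sqrt{w_i+1}$, which is at most $2(\sqrt{w_i+1}-\sqrt{w_i})$. Then
$$\sum_{i\ne p}\delta_ix_i(z)\le\sum_{i\ne p}\delta_iw_i+2\Psi\le3\Psi,\qquad\delta_i^\circ\le\sqrt{w_i}.$$
Finally set $\delta_p=1/(1+\Psi/2)$. By (10), $\delta_p|z_p-z'_p|\le\Psi/2$. The triangle inequality now gives

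$$\sum_i\delta_i^\circ\le2\Psi,\qquad\sum_i\delta_i|z_i-z'_i|\le7\Psi\quad\text{for all }z,z'\in\mathcal P.\tag{11}$$

**Step 3.** Let $g_i=\min(N_i,L_i)$. We first prove that $\sum_{i>p}\sqrt{g_i}\le2\Psi$. Starting from $z^p=0$, we construct feasible vectors $z^k$, for $k=p+1,\dots,K$, which are supported on $(p,k]$ and satisfy $z_i^k\ge\min(N_i,L_k)$ there.

Given $z^{k-1}$, let $y_i=\min(N_i,L_k)$ on $(p,k]$ and $y_i=0$ elsewhere. This vector is feasible by the definition of $L_k$, and $y_i\le z_i^{k-1}$ for $i<k$. Augmentation provides a feasible $z^k$ with
$$y\le z^k\le\max(y,z^{k-1}),\qquad|z^k|\ge|z^{k-1}|.$$
Hence $z_k^k=g_k$, while the other coordinates do not increase and lose at most $g_k$ units in total.

A coordinate that decreases has $y_i<N_i$, so it stays at or above $y_i=L_k\ge g_k$. Each lost unit therefore reduces the sum of square roots by at most $1/(2\sqrt{g_k})$, and nothing is lost when $g_k=0$. It follows that
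$$\sum_i\sqrt{z_i^k}\ge\sum_i\sqrt{z_i^{k-1}}+\frac{\sqrt{g_k}}2.$$
The vector $z^K$ is dominated by an element of $\mathcal P$, and $f$ vanishes after $p$. Thus $\frac12\sum_{i>p}\sqrt{g_i}\le\sum_i\sqrt{z_i^K}\le\Psi$.

We can now bound the terms of $D(n^*)$.

- For $i<p$ we have $h_i=N_i=f_i$. These terms sum to at most $\Psi$.
- The vector whose only nonzero coordinate is $g_p$, in position $p$, is feasible. By augmentation and (10), the term $i=p$ is at most $1+\Psi/2$.
- For $i>p$ with $g_i\ge1$ we have $h_i\le2g_i$. These terms sum to at most $2\sqrt2\,\Psi$.
- The only other possible term is $i=J$ with $h_J=1$, and it is at most 1.

Since $\Psi\ge2$, we obtain

$$D(n^*)\le6\Psi.\tag{12}$$

**Step 4.** Give ticket $k+1$ of game $i$ the weight $B_i(k,h_i)$. With the fixed-horizon tuning, UCBSL is greedy for these weights. Apply Lemma 1 with $z=n^*$ and cancel the common tickets. With empty sums equal to zero, this gives
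$$\sum_i\sum_{k=n_i^*}^{n_i-1}B_i(k,h_i)\ \ge\ \sum_i\sum_{k=n_i}^{n_i^*-1}B_i(k,h_i).$$
Write $Z_i=Z_i(h_i)$. Since $\mu_i-Z_i\le B_i(k,h_i)\le U_i(k,h_i)$,

$$\begin{aligned}\sum_i\mu_i(n_i^*-n_i)&\le\sum_i(n_i^*-n_i)^+Z_i+\sum_i\sum_{k=n_i^*}^{n_i-1}\big(U_i(k,h_i)-\mu_i\big)\\&\le\sum_i\delta_i|n_i-n_i^*|+\sum_in_i^*(Z_i-\delta_i)^++\sum_i\sum_{k=n_i^*}^{N_i-1}\big(U_i(k,h_i)-\mu_i-\delta_i\big)^+.\end{aligned}\tag{13}$$

The first sum is at most $7\Psi$ by (11).

For the second sum we use $n_i^*\le h_i+(n_i^*-h_i)^+$. By Lemmas 2(a) and 4(b), its expectation is at most
$$8\sum_i\delta_i^\circ+6\sum_i\frac{(n_i^*-h_i)^+}{\sqrt{h_i}}\le16\Psi+6D(n^*)\le52\Psi.$$

For the third sum we use Lemma 2(c), recalling that $h_i=1$ for $i>J$. Its expectation is at most $\frac32\sum_i\delta_i^\circ+8D(n^*)\le51\Psi$.

Hence $\bar R_T\le110\Psi$. By (9) and (11), $R_T^*\le(110+14+8)\Psi$, which proves (a).

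**Part (b).** Set $\delta_i=1/\sqrt{h_i(T)}$. The round robin is a play, so $\sum_i\sqrt{\ell_i(T)}\le\Phi$. Since $h_i(T)-1\le\ell_i(T)$,
$$\sum_i\delta_i^\circ\le\sum_i\sqrt{h_i(T)-1}\le\Phi.$$
Lemma 4(a) with $\varphi(r)=r^{-1/2}$ gives $\sum_th_{j_t}(t)^{-1/2}\le4\Phi$ for every play. Hence $\sum_i\delta_iz_i\le4\Phi$ for every $z\in\mathcal P$. By Lemma 2(a), we also have $\sum_tE[\zeta_t]\le24\Phi$.

Integrating Lemma 3 over $\theta$, with $t'=0$, gives $\sum_tv_t\ge\sum_t(\mu_{i_t^*}-\zeta_t)$. Therefore
$$\sum_i\mu_i(n_i^*-n_i)\le\sum_t\zeta_t+\sum_t(b_t-\mu_{i_t})^+\le\sum_t\zeta_t+\sum_i\delta_in_i+\sum_i\sum_{k<N_i}\big(U_i(k,h_i(T))-\mu_i-\delta_i\big)^+.$$
By Lemma 2(c), $\bar R_T\le(24+4+\frac32+8)\Phi$. Inequality (9) adds at most $16\Phi+4\Phi$, and the total is at most $58\Phi$. □

### A.5 Corollary 3.1

For $z,z'\in\mathcal P$ we have $\sum_i|z_i-z'_i|\le2\min(T,\sum_iN_i-T_0)$. The Cauchy-Schwarz inequality gives the first and third bounds on $\Psi_T$. The second follows from the first inequality of (10) and from $z_i\le\min(N_i,c_i)$. The bounds on $\Phi_T$ are obtained in the same way. □

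### A.6 Theorem 4 and Corollary 4.1

In both parts we draw the tickets as Bernoulli variables that are independent given their parameters. Conditionally on the contents, the orders are uniform and independent. It is thus enough to bound the regret averaged over this draw.

**(a)** Let all the tickets be fair coins. Every policy then has expected gain $T_0/2$.

Choose $z,z'\in\mathcal P$ attaining $\Psi_T$, and let $I=\{i:z'_i>z_i\}$. After exchanging $z$ and $z'$ if necessary, $\sum_{i\in I}\sqrt{z'_i-z_i}\ge\Psi_T/2$. For $i\in I$ let
$$W_i=2(S_i(z'_i)-S_i(z_i))-(z'_i-z_i),$$
which is a sum of $z'_i-z_i$ independent signs.

Put $y_i=z_i$ if $i\in I$ and $W_i\le0$, and $y_i=z'_i$ otherwise. As $y\le z'$, this vector is feasible. Augmenting it from $z$ by a fixed rule gives a vector $x\in\mathcal P$ that agrees with $y$ on $I$.

The vector $x$ is independent of the games outside $I$. Its expected gain is therefore $T_0/2+\frac14\sum_{i\in I}E|W_i|$. By Hölder's inequality,
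$$E|W_i|\ge\frac{E[W_i^2]^{3/2}}{E[W_i^4]^{1/2}}\ge\sqrt{\frac{z'_i-z_i}{3}}.$$
The average hindsight regret is at least $\Psi_T/(8\sqrt3)\ge\Psi_T/14$.

**(b)** Let $w\in\mathcal P$ attain $\Phi_T$. Each game lies outside at least one of the two families. So one of them, $F$, satisfies $\sum_{i\in I}\sqrt{w_i}\ge\Phi_T/2$, where $I=\{i\notin F:w_i\ge1\}$. For $i\in I$ put
$$m_i=\min(N_i,c_i),\qquad\epsilon_i=\frac1{4\sqrt{w_i}},\qquad\pi_i=\frac{w_i}{5m_i}\le\frac15.$$
Draw independent Bernoulli variables $\xi_i$ with parameters $\pi_i$. The tickets of game $i\in I$ have parameter $\frac12+\epsilon_i$ if $\xi_i=1$, and $\frac12-\epsilon_i$ otherwise. All other tickets have parameter $\frac12$.

*The player.* Fix $i\in I$. Let $P_+$ and $P_-$ be the joint laws of the history and of $(\xi_j)_{j\ne i}$, given $\xi_i=1$ and $\xi_i=0$ respectively. By the chain rule, as in Auer et al. (2002b),
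$$\mathrm{KL}(P_-,P_+)=E_-[n_i]\,\mathrm{kl}\big(\tfrac12-\epsilon_i,\tfrac12+\epsilon_i\big)\le16\epsilon_i^2E_-[n_i]=\frac{E_-[n_i]}{w_i}.$$
Their densities satisfy $p_+\le2p_-+2(\sqrt{p_+}-\sqrt{p_-})^2$, and $\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(P_-,P_+)$. Since $n_i\le m_i$,
$$\pi_iE_+[n_i]\le\Big(2\pi_i+\frac{2\pi_im_i}{w_i}\Big)E_-[n_i]\le\frac45E_-[n_i]\le(1-\pi_i)E_-[n_i].$$
The expected gain of the player is $T_0/2+\sum_{i\in I}\epsilon_i\big(\pi_iE_+[n_i]-(1-\pi_i)E_-[n_i]\big)$, which is at most $T_0/2$.

*The static policy.* We use a thinning argument of the kind found in contention resolution (Chekuri et al. 2014). From the last game to the first, define $z_i=\xi_i\min(m_i,c_i-\sum_{j>i}z_j)$ for $i\in I$, and $z_i=0$ otherwise. This vector is feasible. As $m_i\le c_i$, we have for $i\in I$
$$z_i\ge\xi_im_i\Big(1-\frac1{c_i}\sum_{j>i}z_j\Big).$$
The sum $\sum_{j>i}z_j$ is independent of $\xi_i$, and its expectation is at most $\sum_{j>i}w_j/5\le c_i/5$. Hence $E[z_i]\ge4w_i/25$.

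Augment $z$ from a vector of $\mathcal P$ supported on $F$. The result lies in $\mathcal P$, agrees with $z$ on $I$, and depends only on $\xi$. Its expected gain is
$$\frac{T_0}2+\sum_{i\in I}\epsilon_iE[z_i]\ge\frac{T_0}2+\frac1{25}\sum_{i\in I}\sqrt{w_i}\ge\frac{T_0}2+\frac{\Phi_T}{50}.$$
Given $\xi$ and the contents, the optimal static policy has at least the expected gain of this vector. This proves (b).

Corollary 4.1 combines Theorems 3 and 4 with the inequality $R_T\le R_T^*$. □
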